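\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\opt}{\ell^*}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lev}{lev}
\newcommand{\FF}{\textsc{Fair-Fork}}

\title{Optimal Scalable Approximation for\\ Fair and Matroid Max-Min Diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair Max-Min diversification, $n$ points of a metric space are divided into $m$ groups, and we must choose $k_i$ points from group $i$ so that the closest chosen pair is as far apart as possible. Addanki et al.~[ICDT 2022] gave an $(m+1)$-approximation whose running time is near-linear in $n$, and asked what can be done under a general matroid constraint. Recent algorithms reach a factor of $4$, in time exponential in $k=\sum_i k_i$ or in polynomial time for constant $m$. We show the following.
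\begin{enumerate}
\item For every matroid of rank $k$, a $3$-approximate base can be found in expected time $O((nk^2+k^{O(\log k)})\log n)$. For a constant number of groups the second term is polynomial in $k$. The algorithm also runs on a data stream, storing $O(k^2\log n)$ points and making $O(k\log n)$ passes in expectation.
\item The factor $3$ is optimal in both settings. Even with two groups, any smaller factor requires $\Omega(n^2)$ distance queries, and $\Omega(n/p)$ space in $p$ passes.
\item For every matroid and constant $\epsilon>0$, a polynomial time algorithm finds an independent set of at least $(1-\epsilon)k$ points with at least half the optimal diversity. This factor $2$ is optimal unless $P=NP$. Under group quotas, each group can also be given $(1-\epsilon)k_i$ points in expectation without ever exceeding its quota, however small $k_i$ is and however large $m$ is.
\end{enumerate}
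\end{abstract}

\section{Introduction}

A small sample of a data set is most informative when no two of its members are alike. Max-Min diversification makes this precise by asking for $k$ points whose smallest pairwise distance is as large as possible. In the \emph{fair} version, due to Moumoulidou et al.~\cite{MMM}, the data is divided into $m$ groups and the sample must contain exactly $k_i$ points of group $i$. For example, a news digest may need a fixed number of articles from each outlet, with no two articles telling the same story.

Exact quotas describe the bases of a partition matroid. Other natural requirements give other matroids. These include a range of permitted counts for each group together with a fixed sample size, and upper bounds on a hierarchy of nested categories.

The inputs to such problems are large, so it matters what can be achieved without examining every pair of points. In this paper we show that the best approximation factor in that regime is exactly $3$, whatever the number of groups and for every matroid. We also show that polynomial time suffices for a factor of $2$ if an arbitrarily small constant fraction of the sample may be left unfilled.

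\subsection{Related Work}

Moumoulidou et al.~\cite{MMM} obtained a factor of $3m-1$ with perfect fairness. Addanki et al.~\cite{AMMM} improved it to $(m+1)(1+\epsilon)$, in time $O(nkm^3\epsilon^{-1}\log n)$ when the ratio between the largest and smallest distance is polynomial. They left general matroids as an open problem. Adriaens and Tatti~\cite{AT} obtained a factor $O(m/\sqrt{\log m})$ when $k\le m$.

Three recent papers give factors that do not depend on $m$. Mahabadi, Narayanan and Sivashankar~\cite{MNS} obtain $6$ in time $2^{O(m2^m)}n^{O(1)}$. Ansari et al.~\cite{Ansari} obtain $4$ in polynomial time for constant $m$, and $2$ for $m=2$. Mestre, Trinh and Wirth~\cite{MTW} obtain $4$ in time $2^{O(k)}n^{O(1)}$, and show that rounding the linear program of~\cite{AMMM} cannot do better.

With relaxed fairness, Addanki et al.~\cite{AMMM} gave a $2$-approximation that selects at least $k_i$ points of group $i$ in expectation. There an outcome in which a group is empty may be offset by one in which it exceeds its quota. They also gave a $6$-approximation with $(1-\epsilon)k_i$ points per group, provided that every $k_i$ is $\Omega(\epsilon^{-2}\log m)$. Mestre et al.~\cite{MTW} reduced this $6$ to $2$ under the same kind of assumption. In the streaming model, the one-pass algorithms with perfect fairness in~\cite{AMMM,WFM} have factor about $4$ for two groups and a factor linear in $m$ in general.

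Our techniques have several sources. The $3$-approximation grows an alternating tree of the kind introduced by Haxell~\cite{Haxell}, which Mestre et al.~\cite{MTW} also apply to this problem. Aharoni and Berger~\cite{AB} extended existence theorems of this type to matroids by topological methods. The polynomial time versions of Haxell's argument in~\cite{Annamalai,GH} require slack in her condition, and there is none at factor $3$. Obtaining quasi-polynomial time from a tree of logarithmic depth, in which certain steps add no depth, is an idea of Pol\'a\v{c}ek and Svensson~\cite{PS}. Our contribution is a weighting of the tree that bounds its depth without slack and in any matroid. The dependence on $n$ is then reduced by Clarkson's reweighting method~\cite{Clarkson}, which we implement on streams as in~\cite{AKZ}.

The $2$-approximation is a local search with exchanges of bounded size, as in~\cite{Ansari,MNS} and in the work of Lee, Sviridenko and Vondr\'ak~\cite{LSV} on matroid matching. The exchanges in~\cite{Ansari,MNS} have size exponential in $m$, while ours have size $O(1/\epsilon)$. We balance the losses among groups by Blackwell's approachability argument~\cite{Blackwell}.

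\subsection{Our Results}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Reference & Factor & Running time & Constraint\\
\midrule
\cite{AMMM} & $(m+1)(1+\epsilon)$ & $O(nkm^3\epsilon^{-1}\log n)$ & quotas\\
\cite{MNS} & $6$ & $2^{O(m2^m)}n^{O(1)}$ & quotas\\
\cite{Ansari} & $4$ \ ($2$ if $m=2$) & $n^{f(m)}$ & quotas\\
\cite{MTW} & $4$ & $2^{O(k)}n^{O(1)}$ & quotas\\
\midrule
Theorem~\ref{thm:fast} & $3$ & $O((nk^2+k^{O(\min\{m,\log k\})})\log n)$ & quotas\\
Theorem~\ref{thm:fast} & $3$ & $O((nk^2+k^{O(\log k)})\log n)$ & any matroid\\
\bottomrule
\end{tabular}
\caption{Algorithms that meet the constraint exactly in general metrics. Our running times are expectations; the factor always holds.}
\label{tab:results}
\end{table}

\begin{enumerate}
\item \textbf{General Metrics.} Section~\ref{sec:three} gives a deterministic $3$-approximation for every matroid, in quasi-polynomial time. Section~\ref{sec:two} gives a $2$-approximation that selects at least $(1-\epsilon)k$ points in time $n^{O(1/\epsilon)}$. Under quotas, it has a randomized form that never exceeds a quota and gives each group $(1-\epsilon)k_i$ points in expectation. In particular, a group with quota one is represented with probability at least $1-\epsilon$.
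\item \textbf{Scalable Implementations.} Section~\ref{sec:fast} proves our main result, Theorem~\ref{thm:fast}, which achieves factor $3$ with a near-linear dependence on $n$ and no assumption on the range of distances (see Table~\ref{tab:results}). Section~\ref{sec:stream} gives the streaming version. Section~\ref{sec:lower} shows that the factor cannot be improved in either model.
\end{enumerate}

These results have two limitations. The bound for the $3$-approximation is polynomial when $m=O(1)$ or $k\le 2^{O(\sqrt{\log n})}$, but only quasi-polynomial in general. For the $2$-approximation, the total size is guaranteed in every outcome, but the lower bound for an individual group holds in expectation.

\section{Background and Preliminaries}

\subsection{Max-Min Diversification under a Matroid}

For a subset $S$ of a metric space $(\cX,d)$, let $\diver(S)$ be the smallest distance between two distinct points of $S$, or $\infty$ if $|S|\le1$.

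\begin{definition}[\textsc{Matroid Max-Min}]
Given an $n$-point metric space $(\cX,d)$ and a matroid $\cM$ on $\cX$ of rank $k\ge2$, find a base $S$ that maximizes $\diver(S)$. In the special case \textsc{Fair Max-Min}, $\cX$ is partitioned into groups $\cX_1,\dots,\cX_m$ with quotas $1\le k_i\le|\cX_i|$, and $S$ is independent when $|S\cap\cX_i|\le k_i$ for all $i$.
\end{definition}

We fix an optimal base $O$ and write $\opt=\diver(O)$. A set $S$ is an $\alpha$-approximation if $\diver(S)\ge\opt/\alpha$. Evaluating a distance or testing independence takes unit time.

For an independent set $T$, $\spn(T)$ consists of $T$ and all points $z$ such that $T+z$ is dependent. We use two standard facts.
\begin{itemize}
\item[(M1)] If $z\in\spn(T)\setminus T$, then $T+z$ contains a unique circuit $C$. For $Y\subseteq T$, we have $z\in\spn(T\setminus Y)$ if and only if $C\cap Y=\emptyset$. For $t\in C-z$, the set $T-t+z$ is independent, and $\spn((T-t+z)\setminus Y)=\spn(T\setminus Y)$ whenever $C\cap Y=\emptyset$.
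\item[(M2)] Every base has at least $k-|T|$ points outside $\spn(T)$.
\end{itemize}

\subsection{Conflict Graphs}

Both algorithms use a graph on $\cX$ whose edges join points that are too close. We write $N[z]$ for the set consisting of $z$ and its neighbors. A set is \emph{feasible} if it is independent in $\cM$ and contains no edge. Given a feasible set $T$, the \emph{blockers} of $z$ are the points of $B(z)=N[z]\cap T$. For a set $A$ we put $B(A)=\bigcup_{z\in A}B(z)$.

\section{General Metrics}

\subsection{3-Approx with Perfect Fairness}\label{sec:three}

For a threshold $\tau$, let $G_\tau$ join distinct points at distance at most $\tau$. If $uv$ is an edge, any two points of $N[u]\cup N[v]$ are within distance $3\tau$. Hence
\begin{equation}\label{eq:edge}
3\tau<\opt\quad\Longrightarrow\quad |O\cap(N[u]\cup N[v])|\le1\ \text{ for every edge } uv .
\end{equation}
We describe an algorithm, \FF, that uses this property to find a feasible base, that is, a base of diversity greater than $\tau$.

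\medskip\noindent\textbf{Overview of \FF.}
The algorithm keeps a feasible set $T$ and a list of \emph{centers}, which are points that it would like to insert. It tries to remove their blockers by exchanges, and this in turn creates more centers. A center with one blocker is a \emph{link}, and a center with several is a \emph{fork}. A link passes its weight to its blocker, while a fork passes half of its weight to each blocker. We will show that the search can always continue at a point of weight at least $1/k$. Forks are therefore nested only logarithmically deep.

\medskip\noindent\textbf{States.}
A \emph{state} consists of a feasible set $T$ with $|T|<k$, centers $v_1,\dots,v_p\notin T$, and integer \emph{stages} $0\le\sigma_1\le\dots\le\sigma_p$. Let
\[
Y_a=B(v_1)\cup\dots\cup B(v_a),\qquad Y_0=\emptyset .
\]
The center $v_a$ \emph{owns} the points of $Y_a\setminus Y_{a-1}$, and $v(t)$ denotes the owner of $t\in Y_p$. Let $p(\sigma)$ be the number of centers of stage at most $\sigma$, and put $Y^j=Y_{p(2j)}$. The \emph{level}, \emph{weight} and \emph{cover} of a point $z\in\cX$ are
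\[
\lev(z)=\min\{j\ge0: z\notin\spn(T\setminus Y^j)\},\qquad
w(z)=2^{-\lev(z)},\qquad
c(z)=\sum_{\substack{t\in Y_p\\ z\in N[t]\cup N[v(t)]}}w(t).
\]
If there is no such $j$, the level is $\infty$ and the weight is $0$. A point $t\in T$ has level at most $j$ exactly when $t\in Y^j$. We call $z$ \emph{exposed} if $w(z)-c(z)\ge1/k$.

\begin{lemma}\label{lem:exposed}
If $3\tau<\opt$, then in every state some point of $O$ is exposed.
\end{lemma}

\begin{proof}
We have $w(z)=\sum_{j\ge\lev(z)}2^{-j-1}$. By (M2),
\[
\sum_{o\in O}w(o)=\sum_{j\ge0}2^{-j-1}\,|O\setminus\spn(T\setminus Y^j)|
\ \ge\ \sum_{j\ge0}2^{-j-1}\bigl(1+|Y^j|\bigr)=1+\sum_{t\in Y_p}w(t).
\]
Each $t\in Y_p$ is adjacent to $v(t)$, so by~\eqref{eq:edge} it contributes to the cover of at most one point of $O$. Thus $\sum_{o\in O}c(o)\le\sum_{t\in Y_p}w(t)$. It follows that $\sum_{o\in O}(w(o)-c(o))\ge1$, and $|O|=k$.
\end{proof}

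We say that $z$ is \emph{$a$-eligible} if
\[
z\notin\spn(T\setminus Y_a),\qquad B(z)\cap Y_a=\emptyset,\qquad z\notin N[v_1]\cup\dots\cup N[v_a].
\]
The first two conditions imply $z\notin T$. A state is \emph{valid} if each center $v_a$ satisfies the following.
\begin{itemize}
\item[(V1)] If $\sigma_a$ is even, then $|B(v_a)|=1$ and $v_a$ is $(a-1)$-eligible.
\item[(V2)] If $\sigma_a$ is odd, then $|B(v_a)|\ge2$, $|B(v_a)\cap Y_{a-1}|\le1$, and $v_a$ is $p(\sigma_a-1)$-eligible.
\item[(V3)] $\lev(v_a)=\lfloor\sigma_a/2\rfloor$.
\end{itemize}
So even stages hold links and odd stages hold forks. Forks of the same stage may be adjacent and may share blockers. Nevertheless, \emph{every center of a valid state owns at least one point}, and hence $p<k$.

With $j=\lfloor\sigma_a/2\rfloor$, eligibility already gives $\lev(v_a)\le j$. Condition (V3) only adds that $v_a\in\spn(T\setminus Y^{j-1})$ when $j\ge1$. Thus the conditions on a center do not depend on later centers, and deleting a suffix of the list preserves validity.

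\begin{lemma}\label{lem:eligible}
In a valid state, let $z$ be exposed and let $j=\lev(z)$. Then $z$ is $p(2j)$-eligible and has at most one blocker in $Y^{j+1}$.
\end{lemma}

\begin{proof}
We have $c(z)<2^{-j}$, and every $t\in Y^j$ has $w(t)\ge2^{-j}$. So $z\notin N[t]\cup N[v(t)]$ for all $t\in Y^j$. Every center of stage at most $2j$ owns such a point, and $z\notin\spn(T\setminus Y^j)$ by the definition of level. This proves eligibility. Two blockers in $Y^{j+1}$ would give $c(z)\ge2\cdot2^{-j-1}$, which is impossible.
\end{proof}

Let $L=\lfloor\log_2k\rfloor$ for a general matroid, and $L=\min\{\lfloor\log_2k\rfloor,m-1\}$ for \textsc{Fair Max-Min}.

\begin{lemma}\label{lem:depth}
In a valid state, every exposed point has level at most $L$.
\end{lemma}

\begin{proof}
An exposed point has weight at least $1/k$, which gives the general bound.

Now consider \textsc{Fair Max-Min}. All points of $\cX_i\setminus T$ have the same level, so at most $m$ levels occur outside $T$. Suppose that a finite level $j\ge1$ occurs. Then $Y^j\ne Y^{j-1}$, so some center has stage $2j-1$ or $2j$. Let $v_a$ be the first such center, so that $Y_{a-1}=Y^{j-1}$. If its stage were $2j$, (V1) would give $\lev(v_a)\le j-1$, contrary to (V3). So its stage is $2j-1$, and it is a point outside $T$ of level $j-1$. The finite levels outside $T$ therefore form an initial segment of $\{0,\dots,m-1\}$. Exposed points lie outside $T$ by Lemma~\ref{lem:eligible}.
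\end{proof}

Algorithm~\ref{alg:fork} gives the procedure. It takes its points from a subset $V\subseteq\cX$. In this section $V=\cX$, and in Section~\ref{sec:fast} it will be a random sample.

\begin{algorithm}[t]
\caption{\FF}\label{alg:fork}
{\small
\begin{algorithmic}[1]
\Statex \textbf{Input:} A set $V\subseteq\cX$ and a threshold $\tau$.
\Statex \textbf{Output:} A feasible base contained in $V$, or a valid state in which no point of $V$ is exposed.
\State Start with $T=\emptyset$ and no centers.
\While{$|T|<k$}
  \State If no point of $V$ is exposed, \Return the current state.
  \State Choose an exposed point $z\in V$ and let $j=\lev(z)$.
  \If{$|B(z)|\ge2$}
    \State Delete the centers of stage greater than $2j+1$. Append $z$ with stage $2j+1$.
  \Else
    \State Delete the centers of stage greater than $2j$.
    \State If $|B(z)|=1$, append $z$ with stage $2j$. Otherwise call \Call{Insert}{$z$}.
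  \EndIf
\EndWhile
\State \Return $T$.
\Statex
\Procedure{Insert}{$z$}
  \State Let $a\ge0$ be the least index with $z\notin\spn(T\setminus Y_a)$.
  \State If $a=0$, add $z$ to $T$, delete all centers, and \Return.
  \State Choose a point $t$ owned by $v_a$ in the circuit of $T+z$. Set $T\gets T-t+z$.
  \If{$\sigma_a$ is even}
    \State Set $z'\gets v_a$, delete $v_a,\dots,v_p$, and call \Call{Insert}{$z'$}.
  \Else
    \State Set $\sigma\gets\sigma_a$ and delete the centers of stage greater than $\sigma$.
    \If{some center $u$ of stage $\sigma$ now has exactly one blocker}
      \State Delete all centers of stage $\sigma$. Append $u$ with stage $\sigma-1$.
    \EndIf
  \EndIf
\EndProcedure
\end{algorithmic}}
\end{algorithm}

\medskip\noindent\textbf{Analysis.}
Let $f_\sigma$ be the number of centers of stage $\sigma$, let $y_\sigma$ be the number of points that they own, and put $\phi_\sigma=kf_\sigma-y_\sigma$. In a valid state $0\le\phi_\sigma<k^2$. Appending a center of stage $\sigma$ increases $\phi_\sigma$, because the center owns fewer than $k$ points.

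\begin{lemma}\label{lem:progress}
Each iteration of the main loop is well defined. It either enlarges the feasible set $T$ and empties the list, or it produces a valid state with the same $|T|$ in which $(\phi_0,\phi_1,\dots)$ is lexicographically larger.
\end{lemma}

\begin{proof}
A state without centers is valid, so we may assume by induction that the iteration starts in a valid state. If $z$ has a blocker, Lemma~\ref{lem:eligible} shows that it satisfies (V1) or (V2) when it is appended. It satisfies (V3) by the choice of its stage. The value $\phi_\sigma$ for that stage increases, and smaller stages are untouched.

Otherwise \textsc{Insert} is called. We claim that at the start of every call, including recursive ones,
\begin{equation}\label{eq:pre}
\text{the state is valid,}\qquad B(z)=\emptyset,\qquad z\text{ is $p$-eligible,}
\end{equation}
where $p$ is the current length of the list. For the first call this follows from Lemma~\ref{lem:eligible}.

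Assume~\eqref{eq:pre}. The index $a$ exists by eligibility. If $a=0$, then $T+z$ is feasible and we are done. If $a\ge1$, then by (M1) the circuit of $T+z$ avoids $Y_{a-1}$ and meets $Y_a$. So $t$ exists, and $T-t+z$ is feasible. Since $z$ is neither equal nor adjacent to any center, the only effect of the exchange on the blockers of the centers is the loss of $t$. Together with (M1), this gives
\begin{equation}\label{eq:same}
Y_b\ \text{ and }\ \spn(T\setminus Y_b)\ \text{ are unchanged for all } b<a .
\end{equation}
In particular, $v_1,\dots,v_{a-1}$ keep their blockers and still satisfy (V1)--(V3).

Suppose that $\sigma_a$ is even. Then $t$ was the only blocker of $v_a$, and $v_a$ is still $(a-1)$-eligible by~\eqref{eq:same}. So~\eqref{eq:pre} holds for the recursive call. The list gets shorter, so the recursion ends.

Suppose that $\sigma=\sigma_a$ is odd. Since $p(\sigma-1)<a$, statement~\eqref{eq:same} shows that all centers of stage $\sigma$ remain $p(\sigma-1)$-eligible and keep their level. Each still shares at most one blocker with the centers before it, and each has at least one blocker left. There are two cases.
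\begin{itemize}
\item Each has at least two blockers. Then the state is valid, $f_\sigma$ is unchanged, and $y_\sigma$ has dropped by one. So $\phi_\sigma$ increases.
\item Some center $u$ has exactly one blocker. Then $u$ satisfies (V1) and (V3) when appended with stage $\sigma-1$, so the state is valid and $\phi_{\sigma-1}$ increases.
\end{itemize}
All centers deleted before this last call had stage greater than $\sigma$, and the earlier exchanges did not change the blockers of centers of stage at most $\sigma$. Hence the coordinates before the one that increased are as they were at the start of the iteration.
\end{proof}

By Lemma~\ref{lem:depth}, only the stages $0,\dots,2L+1$ are used. By Lemma~\ref{lem:progress}, there are then at most $k^{4L+4}$ iterations for each value of $|T|$. Thus
\begin{equation}\label{eq:time}
\text{\FF}(V,\tau)\text{ runs in time } k^{4L+O(1)}\,|V| .
\end{equation}

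\begin{theorem}\label{thm:three}
There is a deterministic algorithm for \textsc{Matroid Max-Min} that returns a base of diversity at least $\opt/3$ in time $k^{O(\log k)}n^{O(1)}$.
\end{theorem}

\begin{proof}
Start with any base $S$ and run \FF$(\cX,\diver(S))$. If it returns a base, that base has larger diversity, so we replace $S$ and repeat. This happens at most $\binom n2$ times. When it returns a state, no point is exposed, and Lemma~\ref{lem:exposed} gives $3\diver(S)\ge\opt$.
\end{proof}

\subsection{2-Approx with $(1-\epsilon)$ Fairness for Arbitrary Quotas}\label{sec:two}

In this section $\gamma>0$ is a guess for $\opt$, and the conflict graph joins distinct points at distance less than $\gamma/2$. If $\gamma\le\opt$, then for every feasible $T$ the sets $B(o)$, $o\in O$, are pairwise disjoint by the triangle inequality.

\medskip\noindent\textbf{Local Search.}
An \emph{$s$-exchange} replaces a feasible set $T$ by a feasible set of size $|T|+1$ that has the form $(T\setminus B(A))\cup A$ with $|A|\le s$. For \textsc{Fair Max-Min} we also require that no group's count decreases. An $s$-exchange can be found in time $n^{O(s)}$ if one exists. The next lemma shows that a small exchange exists whenever many points are missing.

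\begin{lemma}\label{lem:exchange}
Suppose that a matroid of rank $k\ge1$ has a base $O$ with $\diver(O)\ge\gamma$. Every feasible set $T$ with $h=k-|T|\ge1$ admits a $\lfloor k/h\rfloor$-exchange.
\end{lemma}

\begin{proof}
Extend $T$ to a base $W=T\cup Z$ with $|Z|=h$. For the matroid arguments we replace the points of $O$ by parallel copies, keeping the same sets $B(o)$, so that $O$ and $W$ are disjoint. A base that uses copies becomes a base of the original matroid when each copy is replaced by its original.

\emph{Step 1: an ordered sequence of exchanges.} We choose distinct $o_1,o_2,\ldots\in O$, distinct $e_1,e_2,\ldots\in W$, and costs $\kappa_1,\kappa_2,\dots$ such that every set
\[
W_i=(W\setminus\{e_1,\dots,e_i\})\cup\{o_1,\dots,o_i\}
\]
is a base. After $i$ steps, call an unused $o\in O$ \emph{ready} if $B(o)\subseteq\{e_1,\dots,e_i\}$, and define its cost as $1+\sum_{j:\,e_j\in B(o)}\kappa_j$.

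Suppose that some point of $Z$ has not yet been removed. Then $k-i$ points of $O$ are unused, and fewer than $k-i$ points of $T$ remain. The sets $B(o)$ are disjoint, so some point is ready. Let $o_{i+1}$ be a ready point of least cost, and let $\kappa_{i+1}$ be that cost. Since $O$ is independent, the circuit of $W_i+o_{i+1}$ contains a point of $W$, which we take as $e_{i+1}$. We stop when all of $Z$ has been removed, say after $q\le k$ steps.

The costs are nondecreasing. Indeed, either $o_{i+1}$ was already ready when $o_i$ was chosen, or $e_i\in B(o_{i+1})$.

Call $j$ a \emph{child} of $i$ if $e_j\in B(o_i)$. This defines a forest on $[q]$ in which $\kappa_i$ is the size of the subtree of $i$. The $h$ indices $i$ with $e_i\in Z$ are roots. Their subtrees are disjoint, so one such root $r$ has $\kappa_r\le k/h$.

\emph{Step 2: replacing an arbitrary subset.} The exchanges in the subtree of $r$ need not be valid on their own, so we choose the replacements afresh. For $I\subseteq[q]$, let $W^I=W\setminus\{e_j:j\in I\}$ and
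\[
J(I)=\bigl\{i\in[q]: o_i\notin\spn(W^I\cup\{o_1,\dots,o_{i-1}\})\bigr\},
\]
where the span of a set is the span of any maximal independent subset. Enlarging $I$ can only enlarge $J(I)$.

The set $W^I\cup\{o_1,\dots,o_i\}$ has rank $k-|I|+|J(I)\cap[i]|$. It contains the independent set $W_i\setminus\{e_j:j\in I,\ j>i\}$, which has size $k-|I|+|I\cap[i]|$. Therefore
\[
|J(I)\cap[i]|\ge|I\cap[i]|\qquad\text{for all } i\in[q].
\]
Taking $i=q$ shows that $|J(I)|=|I|$ and that $W^I\cup\{o_i:i\in J(I)\}$ is a base. Since the costs are nondecreasing, the same inequalities give
\begin{equation}\label{eq:cost}
\sum_{i\in J(I)}\kappa_i\le\sum_{i\in I}\kappa_i .
\end{equation}

\emph{Step 3: a fixed point.} The map that sends $I$ to the set consisting of $r$ and all children of members of $J(I)$ is monotone. Iterating it from $\{r\}$ gives an increasing sequence of sets, which reaches a fixed point $I$. Since $r$ is not a child,
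\[
\sum_{i\in J(I)}\kappa_i=|J(I)|+\sum_{i\in I}\kappa_i-\kappa_r .
\]
With~\eqref{eq:cost}, this gives $|J(I)|\le\kappa_r\le k/h$.

Let $A=\{o_i:i\in J(I)\}$. The base $W^I\cup A$ is the disjoint union of $T'=(T\setminus B(A))\cup A$ and $Z-e_r$. So $T'$ is independent and has size $|T|+1$. It contains no edge, because $A\subseteq O$ and the blockers of $A$ have been removed. Finally, under quotas,
\[
|T'\cap\cX_i|=k_i-|(Z-e_r)\cap\cX_i|\ge k_i-|Z\cap\cX_i|=|T\cap\cX_i| . \qedhere
\]
\end{proof}

The lemma bounds the total number of missing points. Because no group's count decreases, we can also give priority to any groups we choose, and this lets us spread the loss evenly.

\begin{theorem}\label{thm:two}
For $\epsilon\in(0,1)$, the following can be computed deterministically in time $n^{O(1/\epsilon)}$.
\begin{enumerate}
\item[(a)] For \textsc{Matroid Max-Min}, an independent set $S$ with $\diver(S)\ge\opt/2$ and $|S|\ge(1-\epsilon)k$.
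\item[(b)] For \textsc{Fair Max-Min}, a list of $\lceil4k/\epsilon^2\rceil$ sets, each as in (a), such that a uniformly random member $S$ satisfies $\mathbb{E}[|S\cap\cX_i|]\ge(1-\epsilon)k_i$ for every group $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
We run the procedures below with each pairwise distance as $\gamma$, and keep the output for the largest $\gamma$ at which the claimed bounds on the counts hold. It suffices to show that they hold for $\gamma=\opt$.

For (a), start from $\emptyset$ and apply $\lfloor1/\epsilon\rfloor$-exchanges for as long as possible. By Lemma~\ref{lem:exchange}, fewer than $\epsilon k$ points are missing at the end.

For (b), let $\delta=\epsilon/2$. Given an ordering of the groups, start from $\emptyset$ and introduce the groups one at a time. After each introduction, apply $\lfloor1/\delta\rfloor$-exchanges within the groups present for as long as possible. The points of $O$ in these groups form a base of the restricted instance, so Lemma~\ref{lem:exchange} applies to it. Counts never decrease later. Hence the final set $S$, with shortfalls $s_i=k_i-|S\cap\cX_i|$, satisfies
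\begin{equation}\label{eq:prefix}
\sum_{i\in P}(s_i-\delta k_i)\le0\qquad\text{for every prefix $P$ of the ordering.}
\end{equation}
In particular $|S|\ge(1-\delta)k$.

We repeat this construction $R=\lceil k/\delta^2\rceil$ times. Let $a_i$ be the sum of $s_i/k_i-\delta$ over the sets built so far, and let $u_i=\max\{a_i,0\}$. For the next set, order the groups by nonincreasing $u_i$. The vector $u$ is then a nonnegative combination of indicator vectors of prefixes, so~\eqref{eq:prefix} gives $\sum_iu_i(s_i-\delta k_i)\le0$. The updated values $u'_i$ satisfy
\[
\sum_ik_i(u'_i)^2\le\sum_ik_i\Bigl(u_i+\frac{s_i}{k_i}-\delta\Bigr)^2\le\sum_ik_iu_i^2+k .
\]
After $R$ repetitions we therefore have $a_i\le\sqrt{kR}$ for every $i$. The average of $s_i/k_i$ over the list is at most $\delta+\sqrt{k/R}\le\epsilon$.
\end{proof}

The factor $2$ is best possible. Addanki et al.~\cite[Section 3.4]{AMMM} show that for constants $\alpha<2$ and $0<\beta\le1$, no polynomial time algorithm finds $\beta k$ points of diversity at least $\opt/\alpha$ unless $P=NP$. Their reduction uses a single group.

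\section{Scalable Implementations}

\subsection{3-Approx in Near-Linear Time}\label{sec:fast}

A state is described by fewer than $2k$ points. Given a state, we can decide whether any point of $\cX$ is exposed using $O(k)$ distances and $O(\log k)$ independence tests. This lets us run \FF{} on a small sample and then use one scan of the input to learn which points the sample lacked.

\medskip\noindent\textbf{Overview of \textsc{Fair-Sample}.}
The algorithm keeps a base $S$, initially arbitrary, and a multiplicity $\mu(z)$ for each point, initially $1$. Let $N=\lceil Ck^2\ln k\rceil$ for a sufficiently large constant $C$. A \emph{round} has three steps.
\begin{enumerate}
\item Draw $N$ points independently with probabilities proportional to $\mu$, and let $V$ be the set of points drawn.
\item Run \FF$(V,\diver(S))$. As long as it returns a base, replace $S$ by that base and run it again. This ends with a state for the threshold $\tau=\diver(S)$.
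\item Find the set $E$ of all points of $\cX$ exposed in that state. If $\mu(E)\le\mu(\cX)/(2k)$, call the round \emph{good} and double $\mu(z)$ for all $z\in E$.
\end{enumerate}
After $R=\lceil6k\ln n\rceil$ good rounds, the algorithm returns $S$.

\begin{lemma}\label{lem:good}
Conditioned on any history, a round is good with probability at least $1/2$.
\end{lemma}

\begin{proof}
The set $E$ is determined by $T$, the list of centers with their stages, and $\tau$. The threshold $\tau$ is either its value before the round or the distance between two sampled points. So $E$ has a \emph{description} that consists of at most $2k+2$ positions in the sample and at most $k$ stages. There are at most $(N+1)^{2k+2}(2L+2)^k$ descriptions.

Fix a description and condition on the draws at its positions. If these define a state, its set $E$ of exposed points is now fixed. If $\mu(E)>\mu(\cX)/(2k)$, then all other draws miss $E$ with probability at most $\exp(-(N-2k-2)/(2k))$.

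The state returned in step 2 has no exposed point in $V$. By a union bound, the round fails to be good with probability at most
\[
(N+1)^{2k+2}(2L+2)^k\exp\Bigl(-\frac{N-2k-2}{2k}\Bigr),
\]
which is at most $1/2$ for all $k\ge2$ when $C$ is large enough.
\end{proof}

\begin{theorem}\label{thm:fast}
For every matroid, \textsc{Fair-Sample} returns a base of diversity at least $\opt/3$. Its expected running time is $O((nk^2+k^{O(\log k)})\log n)$. For \textsc{Fair Max-Min} it achieves perfect fairness in expected time $O((nk^2+k^{O(\min\{m,\log k\})})\log n)$.
\end{theorem}

\begin{proof}
Suppose that the returned base has $3\diver(S)<\opt$. Since $\diver(S)$ never decreases, $3\tau<\opt$ held in every round. By Lemma~\ref{lem:exposed}, each good round doubled the multiplicity of some point of $O$. So one point of $O$ ends with multiplicity at least $2^{R/k}$. On the other hand, each good round multiplies $\mu(\cX)$ by at most $1+1/(2k)$. Therefore
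\[
2^{R/k}\le\mu(\cX)\le n\,e^{R/(2k)} .
\]
This gives $R\le k\ln n/(\ln2-\tfrac12)<6k\ln n$, a contradiction.

By Lemma~\ref{lem:good}, the expected number of rounds is at most $2R$. The total multiplicity is always $O(n^4)$, so multiplicities have $O(\log n)$ bits. Step 1 takes time $O(n+N\log N)$, by sorting $N$ random integers and scanning the points once. Step 2 makes at most $N^2+1$ calls to \FF, because each base found raises $\diver(S)$ to a distance between sampled points. By~\eqref{eq:time} these calls take time $k^{4L+O(1)}$ in total. Step 3 takes time $O(nk)$, and the initial base is found greedily in one scan. The bounds follow from the definition of $L$.
\end{proof}

\subsection{Data Stream Algorithms}\label{sec:stream}

In the streaming model, the algorithm reads $\cX$ in passes. It can evaluate distances and test independence only among the points that it currently stores.

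\begin{corollary}\label{cor:stream}
For every matroid, there is a data stream algorithm that returns a base of diversity at least $\opt/3$. It stores $O(k^2\log n)$ points and words, and makes $O(k\log n)$ passes in expectation.
\end{corollary}

\begin{proof}
We simulate \textsc{Fair-Sample}, using one pass to find the initial base. In place of $\mu$, we store the state and threshold of every good round, which take $O(k)$ points and words each. When $z$ arrives we compute $\mu(z)=2^g$, where $g$ is the number of stored states in which $z$ is exposed. Step 1 takes one pass with $N$ independent weighted reservoir samplers. Step 2 uses only the sample and $O(k)$ further words. Step 3 takes one pass to compute $\mu(E)$ and $\mu(\cX)$. The total space is $O(kR+N)=O(k^2\log n)$.
\end{proof}

\subsection{Hardness of Approximation}\label{sec:lower}

We finish by showing that a scalable algorithm cannot beat the factor $3$. The proof hides one distant pair in an otherwise uniform metric, a standard device for lower bounds on metric problems (see, e.g.,~\cite{Indyk}).

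\begin{theorem}\label{thm:lower}
Let $\alpha<3$. Consider an algorithm for \textsc{Fair Max-Min} with $m=2$ and $k_1=k_2=1$ that returns a perfectly fair $\alpha$-approximation with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If it accesses the metric through distance queries, it makes $\Omega(n^2)$ queries.
\item[(b)] If it is a $p$-pass data stream algorithm, it uses $\Omega(n/p)$ bits of space.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be a set of pairs, each with one point from each group. Put distinct points of the same group at distance $2$. Put points of different groups at distance $3$ if they form a pair in $P$, and at distance $1$ otherwise. Every triangle has side lengths $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$, so this is a metric. If the input contains a pair of $P$, an $\alpha$-approximation must be such a pair.

For (a), take $n/2$ points in each group and let $P$ consist of one uniformly random pair. Fix the random choices of an algorithm that makes at most $Q$ queries, and consider its run on the metric with $P=\emptyset$. This run queries or outputs at most $Q+1$ pairs. If the hidden pair is not among them, the actual run is identical and fails. Hence $(Q+1)/(n/2)^2\ge2/3$.

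For (b), fix a metric with groups $\{a_0,\dots,a_q\}$ and $\{b_0,\dots,b_q\}$ and with $P=\{(a_i,b_i):1\le i\le q\}$. Given $I,J\subseteq[q]$, form the stream consisting of $a_0$, the points $a_i$ for $i\in I$, then $b_0$, and the points $b_j$ for $j\in J$. A correct output is a pair of $P$ exactly when $I\cap J\ne\emptyset$. So an algorithm with $p$ passes and $s$ bits of space gives a randomized protocol for set disjointness with $O(ps)$ bits of communication. Every such protocol needs $\Omega(q)$ bits~\cite{KS}, and the stream has at most $2q+2$ points.
\end{proof}

\section{Conclusion}

We showed that $3$ is the optimal approximation factor for fair Max-Min diversification among algorithms whose dependence on $n$ is subquadratic, and among streaming algorithms with few passes and little space. The same factor is achievable under any matroid constraint. In polynomial time, the optimal factor $2$ is achievable at the cost of an $\epsilon$ fraction of the sample.

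Our analysis leaves two questions. The first is whether the term $k^{O(\log k)}$ can be made polynomial for general matroids. The second is whether the factor $2$ can be reached in polynomial time with no missing points when the number of groups is unbounded.

\end{document}
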